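# Schrödinger equation with a random potential: What multiple order Green's functions determine about the rate of communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much the Green's functions of a fiber with cross-phase modulation reveal about its information rate. The fiber is modeled by a Schrödinger equation with a white random potential, acting on periodic frames of $n$ samples at a fixed signal to noise ratio $\rho$. Suppose that it is long enough to mix the frame, and that the Green's functions with up to $2k$ propagators are known to relative accuracy $n^{-3}$, where $1\ll k\le n$. We show that the largest Gaussian-input rate of a lossless channel consistent with these data falls short of $n\log(1+\rho)$ by $(1+o(1))\min\{k\log(n^2/k),\,n\log(1+\rho)\}$. The same law holds for the capacity when $k$ is at most a small multiple of $n/\log n$. The Gaussian-input rate has a sharp threshold at $k=n\log(1+\rho)/\log n$. Beyond it, the intensity estimate of Green, Littlewood, Mitra and Wegener gives this rate, up to $o(1)$, for every consistent channel. For general lossless channels, the spectral efficiency is determined when $k\gg n$ and need not be when $k\ll n$.

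## I. Introduction

### A. General

The capacity of a channel depends upon the entire conditional distribution of its output. When the noise is multiplicative, this distribution is seldom available. What can be calculated is a few of its moments, and one would like to know how much they say about communication.

Cross-phase modulation in a wavelength division multiplexed fiber is an important example. Mitra and Stark [1] represented the neighboring sub-bands by a random potential in a Schrödinger equation, and bounded the capacity from below using the averaged propagator. Green, Littlewood, Mitra and Wegener [2] calculated the two particle Green's function and obtained from it a non-rigorous estimate for incoherent communication. They suggested that the capacity should be expressible through the Green's functions of multiple orders.

Moments of any fixed order have since been analyzed in the scintillation regime [3]. Upper bounds on information have proved harder. The Shannon value $\log(1+\rho)$ is known to bound the spectral efficiency of the split-step fiber model [4], and the difficulty of establishing a true non-linear penalty is reviewed in Ref. [5]. Here we determine how large a penalty the Green's functions of a given order are able to establish.

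### B. Green's functions and the Shannon limit

Let us describe the results and their origin before turning to the calculations. A lossless fiber fails to reach the Shannon limit because part of the output entropy describes the propagator rather than the message. If the potential has only $m$ realizations, at most $\log m$ nats are lost in this way. For a frame of $n$ samples, about $(n^2/k)^k$ realizations are enough to imitate all Green's functions with up to $2k$ propagators. These functions therefore cannot certify a loss much greater than $k\log(n^2/k)$, at any fiber length.

Our main result is that, in a fully mixed fiber, they do certify this much. This holds for a Gaussian input until the whole Shannon rate has been lost, and for arbitrary inputs until a small fixed fraction has been lost. The principal tool is a converse to the Mitra–Stark bound. That bound involves the propagator averaged over the potential. The converse involves the propagator averaged *conditionally upon the input and output*, and a high order Green's function limits how large this conditional average can be.

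The closest earlier work concerns unitary designs, which are laws that imitate the moments of Haar measure. Lower bounds on their size [6,7], tail bounds from their moments [8], and their thinning by sampling [9] are known, and our construction follows these ideas. Nema and Sen [10] used designs in place of Haar measure in a problem about quantum channel capacity. These results do not determine how much of a design's entropy appears in one noisy input/output pair, which is what we need. Our threshold resembles the all-or-nothing transitions of Bayesian estimation [11]. The sensitivity of fading capacity to details of the model is discussed, for Gaussian fading, in Ref. [12].

## II. The Model

We sample one sub-band at the Nyquist rate and use periodic frames of $n$ samples. The field $E(z)\in\mathbb C^n$ obeys

$$i\partial_zE=(H+V(z))E. \tag{1}$$

Here $H$ is the matrix of $\beta\partial_t^2$ on the frequencies $2\pi j/n$, $-n/2<j\le n/2$. The potential $V$ is diagonal, with independent real white noise entries of strength $\eta>0$, in the Stratonovich sense. This is a finite frame version of the band-limited model of Refs. [1,2]. The propagator $U$ over a length $L$ is unitary, and we call its law $\mu_L$. Its mean is the familiar $\langle U\rangle=e^{-\eta L/2}e^{-iHL}$.

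More generally, a *lossless channel* is any probability law $\mu$ on the unitary group, used as

$$Y=UX+W,\qquad U\sim\mu. \tag{2}$$

The noise $W$ is standard complex Gaussian. The variables $U,X,W$ are independent, and $U$ is drawn afresh in each frame and is unknown to both users. We write $\mathcal I(\mu)$ for $I(X;Y)$ when $X$ is white Gaussian with power $\rho=P/N$ per sample. The capacity $\mathcal C(\mu)$ is the supremum of $I(X;Y)$ subject to $\langle|X|^2\rangle\le n\rho$. Both are in nats per frame.

A Green's function of order $j$ is the average of a product of $j$ entries of $U$ or their conjugates. Let $\mathcal P_k$ be the polynomials of degree at most $k$ in these variables. Its dimension is at most $d_k=\binom{2n^2+k}{k}$. We call $\mu$ a *$(k,\epsilon)$-copy* of $\nu$ if

$$\big|\langle|p|^2\rangle_\mu-\langle|p|^2\rangle_\nu\big|\le\epsilon\,\langle|p|^2\rangle_\nu\qquad\text{for all }p\in\mathcal P_k. \tag{3}$$

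For $\epsilon=0$ this says that all Green's functions of order at most $2k$ coincide. Those calculated in Ref. [2] correspond to $k=1$.

Throughout, $\rho>0$, $\beta$ and $\eta$ are fixed and $n\to\infty$, while $k,\epsilon,L$ may depend upon $n$. Positive constants $c,C$ depend only upon fixed parameters, and $\|A\|$ is the Hilbert–Schmidt norm of a matrix. Put

$$S=n\log(1+\rho),\qquad B=k\log(n^2/k). \tag{4}$$

**Theorem 1.** *Let $\beta\ne0$, $L\ge n^{34}$, $1\le k\le n$, and $0<\epsilon\le\frac12$ with $\log(1/\epsilon)=o(B)$. With suprema taken over the $(k,\epsilon)$-copies of $\mu_L$,*

$$S-\sup\mathcal I(\mu)=(1+o(1))\min(B,S). \tag{5}$$

*There is a constant $c_0(\rho)>0$ such that, if also $B\le c_0n$, then*

$$S-\sup\mathcal C(\mu)=(1+o(1))B. \tag{6}$$

**Theorem 2.** *Fix $\delta>0$. Let $\beta\neq0$, $L\ge n^{34}$, $k\le n$, $0\le\epsilon\le n^{-3}$ and $B\ge(1+\delta)S$. Uniformly over the $(k,\epsilon)$-copies of $\mu_L$,*

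$$\mathcal I(\mu)=\frac12\log\Big(1+\frac{P^2}{2PN+N^2}\Big)+o(1). \tag{7}$$

In a fully mixed frame $\langle|U_{st}|^2\rangle=1/n$, so only the zero frequency part of the intensity response survives. The estimate in Eq. (29) of Ref. [2] then reduces to the leading term of Eq. (7). Thus it gives the true Gaussian-input rate, even for a coherent receiver. With $\epsilon=n^{-3}$, the two theorems locate a sharp threshold at $k\sim n\log(1+\rho)/\log n$.

**Theorem 3.** *If $k/n\to\infty$ and $\epsilon\to0$, then $|\mathcal C(\mu)-\mathcal C(\nu)|=o(n)$ for every lossless channel $\nu$ and every $(k,\epsilon)$-copy $\mu$ of it. If $k=o(n)$, this fails for the fiber with $\beta=0$ and fixed $L>0$, even when $\epsilon=0$.*

The length of the fiber enters Theorems 1 and 2 only through the following lemma, proved in the Appendix. We have not tried to optimize the exponent.

**Lemma 1.** *If $\beta\ne0$, $L\ge n^{34}$, $k\le n$ and $n$ is large, then $\mu_L$ is a $(k,n^{-3})$-copy of Haar measure.*

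Every channel in Theorems 1 and 2 is therefore a $(k,\epsilon+2n^{-3})$-copy of Haar measure.

## III. Input Output Statistics

For a Gaussian input it is useful to normalize the fields and let the noise level vary. With $x,w$ standard complex Gaussian vectors, set

$$y=rUx+\sqrt{1-r^2}\,w,\qquad S_r=-n\log(1-r^2). \tag{8}$$

The actual channel has $r=r_*=\sqrt{\rho/(1+\rho)}$ and $S_{r_*}=S$.

Let $\gamma$ be the standard Gaussian measure on pairs $(x,y)$. Given $U$, the pair has a density $f_{r,U}$ with respect to $\gamma$, where

$$\log f_{r,U}=S_r+|y|^2-\frac{|y-rUx|^2}{1-r^2}. \tag{9}$$

The unconditional density is $f_r=\langle f_{r,U}\rangle_\mu$. Both marginals are standard Gaussian, so $I(r):=I(x;y)=\int f_r\log f_r\,d\gamma$. The chain rule gives

$$I(r)+J(r)=S_r,\qquad J(r):=I(U;x,y). \tag{10}$$

The pair at a smaller $r$ is obtained by rescaling $y$ and adding independent noise. Hence $J$ is nondecreasing.

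We can now construct the channels that attain Theorem 1.

**Lemma 2.** *Every lossless channel $\nu$ has a $(k,0)$-copy with at most $d_{2k}$ atoms. For $0<\epsilon\le\frac12$ it has a $(k,\epsilon)$-copy with at most $Cd_k/\epsilon^2$ atoms. When $\nu=\mu_L$, the atoms may be taken to be propagators of Eq. (1).*

*Proof.* We use two published results.

- The Richter–Tchakaloff theorem [13]: on any probability space, the averages of a $d$-dimensional real space of integrable functions containing the constants are reproduced by a probability measure with at most $d$ atoms.
- The Batson–Spielman–Srivastava theorem [14]: if $\sum_iv_iv_i^T=1$ in $\mathbb R^d$ and $0<\alpha<1$, there are weights $s_i\ge0$, at most $\lceil d/\alpha^2\rceil$ of them nonzero, with $(1-\alpha)^2\le\sum_is_iv_iv_i^T\le(1+\alpha)^2$.

Apply the first to the real elements of $\mathcal P_{2k}$. For $\mu_L$, regard them as functions of the potential. This gives an exact copy, with atoms $U_i$ and weights $w_i$.

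Next let $(p_j)$ be a basis of the real elements of $\mathcal P_k$, orthonormal in $L^2(\nu)$. Apply the second result to $v_i=\sqrt{w_i}\,(p_j(U_i))_j$ with $\alpha=\epsilon/10$. Since $1\in\mathcal P_k$, the total mass $\sum s_iw_i$ lies between $(1-\alpha)^2$ and $(1+\alpha)^2$. Normalizing gives Eq. (3) for real $p$, and hence for complex $p$. ∎

The information $J$ is at most the logarithm of the number of atoms. For $k\le n$ we have $\log d_k\le B+Ck$ and $B\ge k\log n$. At every length, therefore, Eq. (10) supplies a copy with

$$\mathcal C(\mu)\ge\mathcal I(\mu)\ge S-(1+o(1))B-2\log(1/\epsilon). \tag{11}$$

Together with $\mathcal I\ge0$, this proves the lower bounds on both suprema in Theorem 1.

## IV. Calculations

We first bound the information by a conditional Green's function. We then bound that function by an ordinary Green's function of order $2k$.

### A. Conditional single particle Green's function

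Let $\widehat U=\langle U\mid x,y\rangle$ and $Q(r)=\langle\|\widehat U\|^2\rangle$. By Jensen's inequality, $Q$ is nondecreasing, as $J$ is. The Mitra–Stark bound implies $I(r)\ge r^2\|\langle U\rangle\|^2$. The following is its converse.

**Lemma 3.** *For every lossless channel and $0<r<r_1<1$,*

$$I(r)\le\frac{r^2}{1-r/r_1}\,Q(r_1). \tag{12}$$

*Proof.* Use real coordinates in which $x$ and $y$ are standard Gaussian in $\mathbb R^{2n}$. A complex matrix then becomes a real one with twice the squared norm. Let $O$ be the real form of $U$, and let $M=\nabla_y\nabla_x\log f_r$. Since $U$ is bounded, $\log f_r$ and its derivatives grow at most polynomially. This justifies the differentiations below.

Given $U$, the pair is Gaussian with cross-covariance $rO$. Price's formula [15] states that $\partial_r\langle F\rangle=\langle\operatorname{tr}O^T\nabla_y\nabla_xF\rangle$ for a fixed function $F(x,y)$. Thus

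$$I'(r)=\int(\partial_rf_r)\log f_r\,d\gamma=\langle\operatorname{tr}O^TM\rangle .$$

The matrix $M$ depends only upon $(x,y)$, so $O$ may be replaced by its conditional average. The Cauchy–Schwarz inequality gives

$$I'(r)^2\le2Q(r)\langle\|M\|^2\rangle. \tag{13}$$

In time $t$, the Ornstein–Uhlenbeck flow on $(x,y)$ takes $f_r$ to $f_{re^{-2t}}$. Along this flow the Bakry–Émery identities [16] read

$$\dot I=-\mathcal F,\qquad\dot{\mathcal F}=-2\mathcal F-2\langle\|\nabla^2\log f\|^2\rangle,\qquad\mathcal F=\langle|\nabla\log f|^2\rangle.$$

Substituting $d/dt=-2r\,d/dr$, we find $2rI'=\mathcal F\ge0$ and

$$2r^2I''=\langle\|\nabla^2\log f_r\|^2\rangle\ge2\langle\|M\|^2\rangle, \tag{14}$$

because the Hessian contains both $M$ and $M^T$ as blocks.

Equations (13) and (14) give $I'(s)^2\le2s^2Q(r_1)I''(s)$ for $0<s\le r_1$. If $I'(s)>0$, then $I'$ remains positive up to $r_1$, and

$$\frac1{I'(s)}\ge\int_s^{r_1}\frac{I''}{I'^2}\ge\frac1{2Q(r_1)}\Big(\frac1s-\frac1{r_1}\Big).$$

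In all cases, then, $I'(s)\le2sQ(r_1)/(1-r/r_1)$ for $s\le r$. Integrate from $I(0)=0$. ∎

### B. Green's functions of order $2k$

The only property of the channel needed at this stage is

$$\langle|\operatorname{tr}A^*U|^{2k}\rangle\le(12k/n)^k\|A\|^{2k}\qquad\text{for all matrices }A. \tag{15}$$

**Lemma 4.** *A $(k,1)$-copy of Haar measure satisfies Eq. (15). It still does so after conditioning on any event of probability at least $e^{-k}$.*

*Proof.* Let $G$ have independent standard complex Gaussian entries. In its polar decomposition $G=U|G|$, the factor $U$ is Haar distributed and independent of $|G|$. Also $\langle|G|\rangle$ is a multiple $a$ of the identity. From $\langle\operatorname{tr}|G|^2\rangle=n^2$ and $\langle\operatorname{tr}|G|^4\rangle=2n^3$, Hölder's inequality gives $a^2\ge n/2$.

Since $\langle G\mid U\rangle=aU$, Jensen's inequality bounds the Haar average in Eq. (15) by $k!(2/n)^k\|A\|^{2k}$. Passing to the copy costs a factor $2$, and conditioning costs a factor $e^k$. Finally, $4e<12$. ∎

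**Lemma 5.** *If Eq. (15) holds and $0<\theta\le1$, then*

$$Q(r)\le\frac{24k}{n}\,e^{(1+2\theta)S_r/k}+4n\,e^{-\theta^2S_r/4}. \tag{16}$$

*Proof.* The conditional law of $U$ has density $\ell=f_{r,U}/f_r$ with respect to $\mu$. Put $h=(1+2\theta)S_r$. Write $\widehat U=\widehat U_1+\widehat U_2$ for the contributions of $\ell\le e^h$ and $\ell>e^h$.

For $\|A\|=1$, Hölder's inequality gives

$$|\operatorname{tr}A^*\widehat U_1|^{2k}\le e^h\langle|\operatorname{tr}A^*U|^{2k}\rangle_\mu .$$

Hence $\|\widehat U_1\|^2\le(12k/n)e^{h/k}$ for every $(x,y)$. Since $\|U\|^2=n$, we also have $\langle\|\widehat U_2\|^2\rangle\le n\Pr(\ell>e^h)$.

By Eq. (9), $\log f_{r,U}-S_r=|y|^2-|w|^2$. This is a Hermitian form in $(Ux,w)$ with eigenvalues $\pm r$, each of multiplicity $n$. For $0\le\lambda\le1$ its moment generating function is $(1-\lambda^2r^2)^{-n}\le e^{\lambda^2S_r}$. Taking $\lambda=\theta/2$, we obtain

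$$\Pr\big(\log f_{r,U}>(1+\theta)S_r\big)\le e^{-\theta^2S_r/4}.$$

Moreover $\Pr(f_r<e^{-\theta S_r})\le e^{-\theta S_r}$. Thus $\Pr(\ell>e^h)\le2e^{-\theta^2S_r/4}$. Now use $\|\widehat U\|^2\le2\|\widehat U_1\|^2+2\|\widehat U_2\|^2$. ∎

## V. Information Theory

### A. Gaussian input

We complete the proof of Eq. (5). By Lemmas 1 and 4, every copy satisfies Eq. (15). Put $m=\min(B,S)$, which tends to infinity. Fix a small $\theta>0$ and choose $r_1<r_*$ so that $S_{r_1}=(1-2\theta)m$. Lemma 5 gives

$$Q(r_1)\le24n\,(k/n^2)^{4\theta^2}+4n\,e^{-\theta^2S_{r_1}/4}=o(n).$$

At $r_0=(1-\theta)r_1$, Lemma 3 yields $I(r_0)=o(nr_0^2)=o(S_{r_0})$. Since $d\log S_r/d\log r\le2(1+\rho)$ for $r\le r_*$, we have $S_{r_0}\ge(1-C\theta)m$, with $C$ depending only upon $\rho$. Therefore

$$S-\mathcal I(\mu)=J(r_*)\ge J(r_0)=S_{r_0}-I(r_0)\ge(1-C\theta-o(1))\,m.$$

Letting $\theta\to0$ proves Eq. (5). ∎

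### B. Arbitrary inputs

Equation (6) needs a different argument. An input that nearly reaches the Shannon limit must probe every large subspace, and it then distinguishes any two well separated propagators.

Let $\langle|X|^2\rangle\le n\rho$, and let $g$ be the white Gaussian density with power $1+\rho$. Define

$$D=\log\frac{p(Y|X,U)}{g(Y)}-\log\frac{p(Y|X)}{p(Y)}.$$

The first term has mean at most $S$, so $S-I(X;Y)\ge\langle D\rangle$. With $\ell=p(Y|X,U)/p(Y|X)$, there are two decompositions:

$$D=\log\ell+\log\frac{p(Y)}{g(Y)}=\log\frac{p(Y|U)}{g(Y)}+\log\frac{p(Y|X,U)\,p(Y)}{p(Y|U)\,p(Y|X)}. \tag{17}$$

Each of these four terms $\xi$ is a log-likelihood ratio with $\langle e^{-\xi}\rangle\le1$. Hence $\Pr(\xi<-a)\le e^{-a}$, and the negative part of $D$ has mean at most $2$.

Fix $0<\theta<\frac12$ and put $b=(1-\theta)B$. Choose $u>0$, depending only upon $\rho$, with $\sqrt{1+\rho}\,(1-u)>1+2u$. Write $Z=U^*Y=X+W'$, where $W'$ is standard Gaussian and independent of $(X,U)$. Then $p(Y|U)/g(Y)=p_Z(Z)/g(Z)$. Let $\mathcal E$ be the event

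$$\ell\le e^b,\qquad p_Z(Z)\le e^bg(Z),\qquad|Y-UX|^2\le(1+u^2/2)n.$$

The last condition holds with probability $1-o(1)$. By Eq. (17), therefore,

$$\Pr\big(D\le(1-2\theta)B\big)\le\Pr(\mathcal E)+o(1).$$

It suffices to show that $\Pr(\mathcal E)\to0$.

Let $\varpi=\Pr(\mathcal E\mid X,Y)$. The first and third conditions give

$$\varpi\le e^b\,\mu\{U':|Y-U'X|^2\le(1+u^2/2)n\}.$$

Also, $\varpi$ is at most the conditional probability of the second condition. Multiply these two bounds and average. With an independent $U'\sim\mu$ and $T=1-U^*U'$, we obtain

$$\Pr(\mathcal E)^2\le\langle\varpi^2\rangle\le e^b\Pr\big(p_Z(Z)\le e^bg(Z),\ |TX+W'|^2\le(1+u^2/2)n\big). \tag{18}$$

We split the last event into three cases. The constant $c_1>0$ depends only upon $u$.

(i) *$\|T\|^2\le n$.* Then $\operatorname{Re}\operatorname{tr}U^*U'\ge n/2$. By Eq. (15) this has probability at most $(48k/n^2)^k=48^ke^{-B}$.

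(ii) *$|TX|\ge u\sqrt n$.* Use $\langle e^{-\lambda|v+W'|^2}\rangle=(1+\lambda)^{-n}e^{-\lambda|v|^2/(1+\lambda)}$ with a small fixed $\lambda$. The second condition in Eq. (18) then has probability at most $e^{-c_1n}$.

(iii) *$\|T\|^2>n$ and $|TX|<u\sqrt n$.* The operator norm of $T$ is at most $2$. By Gaussian concentration, $|TW'|$ lies within $u\sqrt n$ of $\|T\|$ except with probability $e^{-c_1n}$. Apart from this exception, $|TZ|\le(1+2u)\|T\|$. By the same concentration bound and the choice of $u$, the set of such $Z$ has $g$-measure at most $e^{-c_1n}$. Since $Z$ is independent of $T$, the first condition in Eq. (18) limits its probability to $e^{b-c_1n}$.

Altogether,

$$\Pr(\mathcal E)^2\le48^ke^{-\theta B}+3e^{2B-c_1n}.$$

This tends to zero when $B\le c_1n/3$. Thus $\langle D\rangle\ge(1-2\theta-o(1))B$, uniformly in the input. Letting $\theta\to0$ completes the proof of Theorem 1. ∎

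Some restriction on $B$ in Eq. (6) is necessary. Using the channel of Lemma 2 in only a fraction $p$ of the frames gives the rate $p[n\log(1+\rho/p)-B-o(n)]$. For a suitable $p<1$ this exceeds $S-B$ by order $n$, if $B/n$ has a finite limit greater than $\log(1+\rho)-\rho/(1+\rho)$.

### C. Above the threshold

We now prove Theorem 2. Decrease $k$ to the least value for which $B\ge(1+\delta)S$, so that $k$ is of order $n/\log n$. Fix $r_*<r_1<r_2<1$ and a small $\theta>0$ with $(1+2\theta)S_{r_2}\le(1+\delta/2)S$. Lemmas 3 and 5 show that every law satisfying Eq. (15) has

$$I(r_1)\le Cn^{1-c}. \tag{19}$$

Write $f=f_{r_1}$, and mark Haar densities with a superscript $0$. Put $a=n/\log^2n$. We call a quantity *negligible* if it is smaller than every power of $1/n$.

*Step 1: $\Pr(f>e^a)$ is negligible.* Consider the set of $U$ for which $\int f_{r_1,U}\log f\,d\gamma>a/2$. Suppose that it has probability at least $e^{-k}$. Condition on it, and call the resulting density of the pair $f'$. By Lemma 4 and Eq. (19),

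$$a/2<\int f'\log f\,d\gamma\le\int f'\log f'\,d\gamma\le Cn^{1-c}.$$

This is false for large $n$, so the set has probability less than $e^{-k}$.

For any other $U$, regard $F=\log f$ as a function of $(x,w)$. Equation (9) gives $|\nabla F|\le C(|x|+|w|)$. The Gaussian inequality $\|F-\langle F\rangle\|_{L^p}\le C\sqrt p\,\|\nabla F\|_{L^p}$ [17] bounds the left side by $C\sqrt{pn}$ for $2\le p\le n$. With $p=ca^2/n$, we obtain $\Pr(F>a\mid U)\le e^{-ca^2/n}$, which is negligible.

*Step 2: $\sup_yf^0(x,y)\le e^a$ outside a negligible set of $x$.* The density $f^0$ depends only upon $s=|x|^2$ and $|y|$. It is the conditional density of $s$ given $y$, divided by the unconditional density $\varphi(s)$.

Given $y$ and $U$, a component of $x$ orthogonal to $U^*y$ contributes to $s$ an independent exponential variable of mean $1-r_1^2$. The numerator is therefore bounded by a constant. Finally, $\Pr(\varphi(s)<Ce^{-a})\le2Cne^{-a}+\Pr(s>2n)$, which is negligible.

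*Step 3: the two laws are close.* We combine truncation, matching of low degrees and damping of high degrees by noise. This strategy is used for symmetric distributions in Ref. [18].

Let $\phi(x,y)$ be real, with $|\phi|\le1$, and let it vanish for the exceptional $x$ of Step 2. With $\lambda=r_*/r_1$ and $w'$ standard Gaussian, put $\psi(x,y)=\langle\phi(x,\lambda y+\sqrt{1-\lambda^2}\,w')\rangle_{w'}$. Then $|\psi|\le1$ and

$$\int\phi\,(f_{r_*}-f^0_{r_*})\,d\gamma=\int\psi\,(f-f^0)\,d\gamma .$$

Let $q$ be the Hermite expansion of $\psi$ in $y$, truncated at degree $k$. Then $\|\psi-q\|_{L^2(\gamma)}\le\lambda^k$. Since $a=o(k)$, the quantity $e^a\lambda^k$ is negligible. By Step 2, $\int(\psi-q)^2f^0d\gamma$ is negligible, and so $\int q^2f^0d\gamma\le2$.

For fixed $(x,w)$, the function $U\mapsto q(x,r_1Ux+\sqrt{1-r_1^2}\,w)$ belongs to $\mathcal P_k$. Recall that $\mu$ is a $(k,3n^{-3})$-copy of Haar measure. Applying Eq. (3) to $q$ and $1\pm q$ gives

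$$\int q^2f\,d\gamma\le4,\qquad\int q\,(f-f^0)\,d\gamma=O(n^{-3}).$$

Splitting at $f=e^a$ and using the Cauchy–Schwarz inequality,

$$\int|\psi-q|\,f\,d\gamma\le e^a\lambda^k+3\Pr(f>e^a)^{1/2},$$

which is negligible by Step 1. Taking the supremum over $\phi$, we conclude that

$$\int|f_{r_*}-f^0_{r_*}|\,d\gamma=O(n^{-3}). \tag{20}$$

*Step 4: the information.* Positivity of relative entropy gives

$$\mathcal I(\mu)-\mathcal I(\mathrm{Haar})\le\int(f_{r_*}-f^0_{r_*})\log f_{r_*}\,d\gamma,$$

and likewise with the two channels exchanged. By Eq. (9), both logarithms are at most $C(n+|x|^2+|y|^2)$ in modulus. Equation (20) and the Cauchy–Schwarz inequality show that the rates differ by $O(n^{-1/2})$.

For Haar measure the density depends only upon the two energies, so the information is $I(|x|^2;|y|^2)$. The law of these energies does not depend upon $U$. Taking $U=1$, they are a sum of $n$ independent copies of a pair with bounded density, unit variances and correlation $r_*^2$. By the local central limit theorem, the normalized joint and marginal densities converge uniformly to Gaussians. Their second moments are fixed, so their entropies converge as well. The information tends to $-\frac12\log(1-r_*^4)$, which is Eq. (7). ∎

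### D. General lossless channels

For Theorem 3, expand the conditional density in Green's functions:

$$p_k(y|x)=\pi^{-n}e^{-|x|^2-|y|^2}\Big\langle\Big|\sum_{j\le k}\frac{(y^*Ux)^j}{j!}\Big|^2\Big\rangle . \tag{21}$$

The true density is $p=p_\infty$. The terms of the sum are orthogonal under the Gaussian integral over $y$. Their squared norms are the Poisson probabilities $e^{-|x|^2}|x|^{2j}/j!$. The Cauchy–Schwarz and Markov inequalities therefore give $\int|p-p_k|\,dy\le2|x|/\sqrt k$.

By Eq. (3), the outputs $Y,Y'$ of $\mu,\nu$ for the input $x$ are at total variation distance $t(x)\le\epsilon/2+2|x|/\sqrt k$. Thus $t=\langle t(X)\rangle\to0$, uniformly over admissible inputs.

Couple the outputs so that they agree outside an event $\mathcal B$ of conditional probability $t(X)$. On $\mathcal B$, draw them independently, given $X$, from the residual densities. Then

$$I(X;Y)\le I(X;Y')+\log2+t\,[h(Y|\mathcal B)-h(Y|X,\mathcal B)],$$

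where $h$ is differential entropy. The residual density is at most $\pi^{-n}/t(X)$, and $\langle|Y|^2\mid\mathcal B\rangle\le n(1+\rho)/t$. Hence

$$I(X;Y)-I(X;Y')\le2+tn\log\frac{e(1+\rho)}{t}=o(n).$$

Exchanging the channels proves the first assertion.

When $\beta=0$, the propagator is diagonal with independent random phases. Only $2n$ real variables enter the polynomials. The proof of Lemma 2 then gives an exact copy with at most $\binom{2n+2k}{2k}$ atoms. This number is $e^{o(n)}$ when $k=o(n)$, so the copy has capacity $S-o(n)$.

The fiber itself is memoryless, and its capacity per sample is a constant strictly below $\log(1+\rho)$. To see this, apply Eq. (17) with $n=1$. Approaching $\log(1+\rho)$ would force both $I(U;Y|X)$ and the relative entropy of $p_Z$ from $g$ to vanish. The first requires $X\to0$ in probability, since $I(U;Y|X=x)$ is positive for $x\neq0$ and nondecreasing in $|x|$. This contradicts the second. ∎

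## VI. Conclusions

We have measured the reach of Green's function methods in a finite frame model of cross-phase modulation. The suggestion of Ref. [2] is correct in the following sense: orders much greater than $n$ determine the spectral efficiency of every lossless channel, through Eq. (21). Orders much smaller than $n/\log n$ cannot exclude the full Shannon efficiency, at any fiber length. For a fully mixed fiber and a Gaussian input, Eq. (5) gives the certifiable loss to leading order, and Eq. (7) gives the rate beyond the threshold.

Three limitations remain. If exact equality of Green's functions is required, our upper bounds are unchanged, but the construction loses $2B$ in place of $B$. The threshold is then located only within a factor of two. For optimized inputs, we have found the certifiable loss only when $B\le c_0n$. Finally, the converses in Theorems 1 and 2 require the fiber to mix the frame. Lemma 3 holds at every length, so a finite length counterpart of Eq. (15) would give upper bounds for shorter fibers.

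## Appendix: Green's Functions of the Long Fiber

We prove Lemma 1. First, no off-diagonal entry of $H$ is very small. For $s\ne t$ put $\zeta=e^{2\pi i(s-t)/n}$. Summing $\sum_jj^2\zeta^j$ gives

$$|H_{st}|=\frac{4\pi^2|\beta|}{n^2|1-\zeta|^2}\times\begin{cases}2,&n\text{ even},\\|1+\zeta|,&n\text{ odd}.\end{cases}$$

Hence $|H_{st}|\ge h:=cn^{-3}$.

The space $\mathcal P_{2k}$ is spanned by matrix elements of irreducible representations $R$ occurring in $U^{\otimes a}\otimes\overline U^{\otimes b}$, with $a+b\le2k\le2n$. We use $R$ also for the derived representation, and $e_{st}$ for the matrix units. Itô's formula gives

$$\langle R(U)\rangle_{\mu_L}=e^{L\mathcal A},\qquad\mathcal A=-iR(H)-\frac\eta2\sum_tR(e_{tt})^2,\qquad\|\mathcal A\|_{\rm op}\le\Lambda:=Cn^2.$$

Let $R$ be nontrivial, and let $\Pi$ project onto its nonzero weight spaces. The weights are integer vectors, so $v_z=e^{z\mathcal A}v$ satisfies

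$$\partial_z|v_z|^2\le-\eta|\Pi v_z|^2. \tag{A1}$$

If $\Pi v=0$, the vectors $R(e_{st})v$ with $s\ne t$ have distinct nonzero weights and are orthogonal. Therefore

$$|\Pi\mathcal Av|^2\ge h^2\sum_{s,t}|R(e_{st})v|^2\ge h^2|v|^2 .$$

For the last step, the Casimir operator $\sum R(e_{st})^*R(e_{st})$ is a scalar. Evaluating it on a vector of nonzero weight shows that this scalar is at least $1$. For any unit vector, it follows that $|\Pi\mathcal Av|\ge h-2\Lambda|\Pi v|$.

Put $z_0=h/(2\Lambda^2)$ and $\sigma=h^2/(16\Lambda^2)$. If $|v|=1$ and $|\Pi v|<\sigma$, Taylor's formula gives

$$|\Pi v_{z_0}|\ge z_0(h-2\Lambda\sigma)-\sigma-\tfrac12z_0^2\Lambda^2\ge\sigma.$$

Thus $|\Pi v_z|\ge\sigma$ at either $z=0$ or $z=z_0$. It remains at least $\sigma/2$ for a further distance $\sigma/(2\Lambda)$. By Eq. (A1),

$$\|e^{\mathcal A}\|_{\rm op}^2\le1-\frac{\eta\sigma^3}{8\Lambda}\le1-cn^{-32}.$$

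For $L\ge n^{34}$ this gives $\|e^{L\mathcal A}\|_{\rm op}\le e^{-cn^2}$.

Finally, let $p\in\mathcal P_k$. Translation invariance of $\mathcal P_k$ gives $\sup|p|^2\le d_k\langle|p|^2\rangle_{\rm Haar}$. Expand $|p|^2$ in the Peter–Weyl basis of $\mathcal P_{2k}$. Since $\sum_R(\dim R)^2\le d_{2k}$, the Cauchy–Schwarz inequality yields

$$\big|\langle|p|^2\rangle_{\mu_L}-\langle|p|^2\rangle_{\rm Haar}\big|\le d_k\sqrt{d_{2k}}\;e^{-cn^2}\langle|p|^2\rangle_{\rm Haar}.$$

As $\log d_{2k}=O(n\log n)$, the prefactor is below $n^{-3}$ for large $n$. ∎
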